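# Sharp penalty growth conditions for V-type augmented Lagrangian methods in constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Li proved that their multiplier algorithm for V-type augmented Lagrangians finds a global solution if its iterates converge. We determine when this hypothesis can be removed for penalty terms of the form $t\psi(s)$. We consider runs with bounded iterates, penalty parameters $c_k\to\infty$, and multipliers that are small relative to $c_k$, as the rule of Wang and Li ensures. We give a necessary and sufficient condition on $\psi$ and $\{c_k\}$ for all limit points to be optimal on all problems. For the exponential kernel it is $c_{k+1}/c_k\to\infty$, and for kernels with power-type tails it requires doubly exponential growth. For these two families we also find the sharp growth that guarantees one optimal limit point. In the power-type case the critical exponent depends on the number of constraints. For the quadratic-logarithmic kernel with three constraints it is the golden ratio. Finally, for the exponential kernel with the smallest penalty parameters allowed by Wang and Li, convergence from a given multiplier is undecidable on a fixed polynomial problem in one variable.

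**Keywords** Augmented Lagrangian function · Exponential multiplier method · Global convergence · Nonconvex optimization · Penalty parameter · Undecidability

## 1 Introduction

This paper concerns the global solution of

$$(P)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m,$$

where $f$ and the $g_i$ are continuous on $\mathbb R^n$. We assume that the optimal value $f^*$ is finite and write $X^*$ for the solution set. To a convex increasing function $\psi$ one associates the augmented Lagrangian

$$L(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^m\lambda_i\psi(cg_i(x)).\tag{1}$$

The multiplier method minimizes (1) and then multiplies each $\lambda_i$ by $\psi'(cg_i(x))$. The choice $\psi(s)=e^s-1$ goes back to Kort and Bertsekas [9]. For convex programs, Tseng and Bertsekas [13] proved convergence of the multipliers and asymptotic optimality of averaged iterates.

For nonconvex programs, Wang and Li [14] divided augmented Lagrangians into types P, R and V. The functions (1) with $\psi$ finite, superlinear and bounded below are their model for the V-type. For the first two types, they showed that every limit point of the multiplier algorithm is optimal. For the V-type, their Theorem 9 assumes that the whole sequence of iterates converges.

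Other work often restricts the multipliers or changes their update. Luo, Sun and Li [10] use safeguarding, modified updates and normalization. Safeguarded methods for nonquadratic penalties are studied in [3,6], and possibly infeasible problems in [7]. Birgin et al. [4] obtain K-T conditions for a class that includes unsafeguarded methods, and Dolgopolik [5] analyzes a model method with arbitrary update rules. Kanzow and Steck [8] give an example separating the standard and safeguarded quadratic methods. It is well known that a small multiplier weakens the penalty in (1). To our knowledge, it has not been asked exactly how fast $c_k$ must grow to compensate.

Our first objective is to answer this question. We work with *admissible* runs, whose iterates are bounded and whose multipliers are small relative to $c_k$ (Definition 1). Given $c_k\to\infty$, all limit points of all admissible runs are optimal if and only if

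$$(G)\qquad \inf_k\ \psi'(\varepsilon c_k)\prod_{j<k}\psi'(-Mc_j)>0\qquad\text{for all }\varepsilon,M>0 .$$

When (G) fails, a quartic in one variable with the constraint $x\le0$ is a counterexample, and its multipliers are bounded. In particular, the convergence hypothesis of [14, Theorem 9] cannot simply be dropped.

Our second objective is to determine when at least one limit point is optimal. Here a different obstruction appears: the iterates can violate the constraints in rotation. We find the sharp threshold for the exponential kernel and for kernels with power-type tails. For example, take the quadratic-logarithmic kernel of [2], three constraints, and $c_{k+1}=c_k^\theta$ with $c_1,\theta>1$. For runs with bounded iterates there are three regimes.

- If $\theta>2$, every limit point is optimal.
- If $(1+\sqrt5)/2<\theta\le2$, some limit point is optimal, but others may be infeasible.
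- If $\theta\le(1+\sqrt5)/2$, all iterates may stay a fixed distance from the feasible set.

Section 2 describes the kernels and the algorithm. Section 3 proves the criterion (G), and Sect. 4 treats the existence of one optimal limit point. Section 5 shows that the hypothesis of [14, Theorem 9] is undecidable.

## 2 V-type augmented Lagrangians and the multiplier algorithm

### 2.1 Kernels

A *kernel* is a function $\psi:\mathbb R\to\mathbb R$ with the following properties.

- $(K_1)$ $\psi$ is convex and continuously differentiable, $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$.
- $(K_2)$ $\psi'(s)\to0$ as $s\to-\infty$, and $\psi'(s)\to+\infty$ as $s\to+\infty$.

All functions in [14, Example 6] are kernels. Convexity gives $s\le\psi(s)\le s\psi'(s)$ for all $s$, and

$$s\psi'(s)\le\psi(2s),\qquad \psi(-Ms)\ge M\psi(-s)\qquad(s\ge0,\ M\ge1).\tag{2}$$

*Example 1* The exponential kernel is $\psi(s)=e^s-1$.

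*Example 2* A kernel is of *power type* $(p,q)$, with $p,q>0$, if for some $B\ge1$ and all $s\ge1$,

$$B^{-1}s^{-p}\le\psi'(-s)\le Bs^{-p},\qquad B^{-1}s^{q}\le\psi'(s)\le Bs^{q}.$$

The quadratic-logarithmic kernel [2] equals $s+s^2/2$ for $s\ge-\frac12$ and $-\frac14\log(-2s)-\frac38$ otherwise. It has type $(1,1)$. The quadratic-reciprocal kernel equals $s+s^2/2$ for $s\ge-\frac13$ and $\frac{32}{27(1-s)}-\frac76$ otherwise. It has type $(2,1)$.

*Example 3* The exponential-reciprocal kernel equals $e^s-1$ for $s\ge0$ and $2s/(2-s)$ for $s\le0$.

### 2.2 The algorithm and its basic estimates

**Algorithm 1** Take parameters $c_k\ge1$ with $c_k\to\infty$, and tolerances $\delta_k\ge0$ with $\delta_k\to0$.

*Step 0.* Choose $\lambda^1>0$ and set $k:=1$.

*Step 1.* Find $x^k$ with $L(x^k,\lambda^k,c_k)\le\inf_xL(x,\lambda^k,c_k)+\delta_k$.

*Step 2.* Put $\lambda_i^{k+1}=\lambda_i^k\psi'(c_kg_i(x^k))$ for all $i$. Increase $k$ by one and return to Step 1.

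A run is *exact* if all $\delta_k=0$, and *bounded* if $\{x^k\}$ is bounded. If $c_k$ is chosen adaptively, our conditions refer to the realized sequence. Write

$$\Lambda_k=\sum_i\lambda_i^k,\qquad \sigma_k=\frac{\Lambda_k|\psi(-c_k)|}{c_k},\qquad S_k=\sum_{j<k}c_j,\qquad \ell_k=\log c_k .$$

**Definition 1** A run is *admissible* if it is bounded and $\sigma_k\to0$.

Since $\psi(-c)/c\to0$, a bounded run with bounded multipliers is admissible. If $b=-\inf\psi$ is finite, Algorithm 3 of [14] is the exact version of Algorithm 1 with the rule

$$c_k\ge k\max\{1,b\Lambda_k\}.\tag{3}$$

This rule gives $\sigma_k\le1/k$. It also gives $f(x^k)\le f^*+\delta_k+1/k$, so the run is admissible whenever $f$ is coercive.

Below, $C$ denotes constants independent of $k$, and $t_+=\max\{t,0\}$. The first lemma adapts estimates from [14].

**Lemma 1** *Consider a bounded run, and choose $M\ge1$ with $g_i(x^k)\ge-M$ for all $i,k$. Then, for every $z\in\mathbb R^n$,*

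$$f(x^k)+\frac1{c_k}\sum_i\lambda_i^k\psi(c_kg_i(x^k))_+\le L(z,\lambda^k,c_k)+\delta_k+M\sigma_k.\tag{4}$$

*If $\sigma_k\to0$ along an infinite index set $\mathcal N$, the following hold.*

(a) *Every feasible limit point of $\{x^k\}_{k\in\mathcal N}$ is optimal.*

(b) *For each $\varepsilon>0$ there is $C$ such that $\lambda_i^k\psi'(\varepsilon c_k)\le C$ whenever $k\in\mathcal N$ and $g_i(x^k)\ge2\varepsilon$.*

*Proof* By (2), $\psi(c_kg_i(x^k))\ge\psi(c_kg_i(x^k))_+-M|\psi(-c_k)|$. Together with Step 1, this gives (4). For feasible $z$ we have $L(z,\lambda^k,c_k)\le f(z)$. Hence the left side of (4) is at most $f^*+\delta_k+M\sigma_k$, which proves (a). Part (b) follows because $f(x^k)$ is bounded and $\psi(2\varepsilon c_k)\ge\varepsilon c_k\psi'(\varepsilon c_k)$. □

Fast growth of $c_k$ makes admissibility automatic.

**Lemma 2** *Consider a bounded run.*

(a) *For the exponential kernel, $\sigma_k\le C(1+S_k)/c_k$.*

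(b) *If $\psi$ has power type $(p,q)$ with $p\ge1$, and $c_{k+1}\ge c_k^\theta$ for some $\theta>1$ and all large $k$, then the run is admissible.*

*Proof* (a) Since $\psi'=1+\psi$,

$$\Lambda_{k+1}-\Lambda_k=c_k\big(L(x^k,\lambda^k,c_k)-f(x^k)\big)\le c_k\big(f^*+\delta_k-f(x^k)\big)\le Cc_k.$$

Sum these inequalities and use $\sigma_k\le\Lambda_k/c_k$.

(b) We have $\psi'\le C(1+\psi_+)$ and $\Lambda_k\le c_k\sigma_k/|\psi(-1)|$. Thus (4), with $z$ feasible, gives $\Lambda_{k+1}\le Cc_k(1+\sigma_k)$. Since $|\psi(-c)|\le C(1+\log c)$ for $c\ge1$,

$$\sigma_{k+1}\le C\,\frac{c_k(1+\log c_{k+1})}{c_{k+1}}\,(1+\sigma_k).$$

The coefficient of $1+\sigma_k$ tends to zero, so $\sigma_k\to0$. □

## 3 Optimality of all limit points

Put

$$A_k(\varepsilon,M)=\psi'(\varepsilon c_k)\prod_{j<k}\psi'(-Mc_j).$$

The product measures the decay of a multiplier while its constraint has slack $M$. The first factor measures the response to a violation of size $\varepsilon$.

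**Lemma 3** *Suppose that $\inf_kA_k(\varepsilon,M)=0$ and that an admissible run converges to $x^*$. Let $z$ be a point such that each constraint violated at $z$ satisfies $g_i(z)\le\varepsilon$ and $g_i(x^*)<-M$. Then $f(x^*)\le f(z)$.*

*Proof* If $g_i(z)>0$, then $g_i(x^k)\le-M$ for large $k$, so $\lambda_i^k\le C\prod_{j<k}\psi'(-Mc_j)$. Using $\psi(s)\le s\psi'(s)$, we obtain

$$L(z,\lambda^k,c_k)\le f(z)+m\varepsilon C\,A_k(\varepsilon,M).$$

Insert this in (4) and pass to a subsequence on which $A_k(\varepsilon,M)\to0$. □

**Theorem 1** *Fix a kernel $\psi$ and a sequence $c_k\ge1$ with $c_k\to\infty$.*

(a) *If (G) holds, then for every problem (P), all limit points of every admissible run belong to $X^*$.*

(b) *If (G) fails, there is a quartic polynomial $f$ such that $\min\{f(x)\mid x\le0\}$, $x\in\mathbb R$, has a unique solution, and every exact run, from any $\lambda^1>0$, is admissible, has bounded multipliers and has an infeasible limit point.*

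*Proof* (a) By Lemma 1(a), it suffices to prove feasibility. Otherwise there are $i$ and $\varepsilon>0$ with $g_i(x^k)\ge2\varepsilon$ for infinitely many $k$. With $M$ as in Lemma 1, put

$$t_k=\lambda_i^k\Big/\prod_{j<k}\psi'(-Mc_j).$$

This sequence is nondecreasing. At each of the above indices it is multiplied by at least $\psi'(2\varepsilon c_k)$, which tends to infinity. Hence $t_k\to\infty$. By (G),

$$\lambda_i^k\psi'(\varepsilon c_k)=t_kA_k(\varepsilon,M)\to\infty,$$

contrary to Lemma 1(b).

(b) Take $\varepsilon,M$ with $\inf_kA_k(\varepsilon,M)=0$. For any $\kappa>0$, let

$$f(x)=\kappa(x+2M)^2(2x-\varepsilon)(2x-3\varepsilon).$$

The unique solution is $x^*=-2M$, and $f(\varepsilon)<0=f(x^*)$. The function $L(\cdot,\lambda,c)\ge f(x)+\lambda x$ is coercive, so exact runs exist. They satisfy $f'(x^k)+\lambda^{k+1}=0$.

If $x^k\le0$, then $\lambda^{k+1}\le\lambda^k$. Consequently

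$$\lambda^k\le\max\Big\{\lambda^1,\ \max_{x\ge0}(-f'(x))\Big\}\quad\text{for all }k.\tag{5}$$

Thus $f'(x^k)$ is bounded, so $x^k$ is bounded and the run is admissible. If all limit points were feasible, Lemma 1(a) would give $x^k\to x^*$. Lemma 3 with $z=\varepsilon$ would then give $f(x^*)\le f(\varepsilon)$, a contradiction. □

**Corollary 1** *Let $c_k\to\infty$.*

(a) *For the exponential kernel, (G) is equivalent to $c_{k+1}/c_k\to\infty$. In that case every bounded run is admissible.*

(b) *For a kernel of power type $(p,q)$, put $\theta_\infty=1+p/q$. Then (G) is equivalent to*

$$\frac1k\sum_{j<k}\log\frac{c_{j+1}}{c_j^{\theta_\infty}}\to+\infty .$$

*In particular, (G) holds if $c_{k+1}/c_k^{\theta_\infty}\to\infty$ and fails if this ratio is bounded.*

(c) *For the exponential-reciprocal kernel, (G) is equivalent to $c_k/\sum_{j<k}\log c_j\to\infty$.*

*Proof* (a) Here $\log A_k=\varepsilon c_k-MS_k$, so (G) means $S_k/c_k\to0$. The identity

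$$\frac{S_{k+1}}{c_{k+1}}=\frac{c_k}{c_{k+1}}\Big(1+\frac{S_k}{c_k}\Big)$$

shows that this is equivalent to $c_k/c_{k+1}\to0$. The last assertion follows from Lemma 2(a).

(b) Put $a_k=q\ell_k-p\sum_{j<k}\ell_j$, so that $a_{k+1}-a_k=q(\ell_{k+1}-\theta_\infty\ell_k)$. For fixed $\varepsilon$ and $M$,

$$\big|\log A_k-a_k+kp\log M\big|\le k\log B+O(1).\tag{6}$$

Since $M$ is arbitrary, (G) is equivalent to $a_k/k\to+\infty$.

(c) Here $\log A_k=\varepsilon c_k-(2+o(1))\sum_{j<k}\log c_j$. □

*Remark 1* For small $\kappa$ and $\lambda^1$, the bound (5) gives $b\Lambda_k\le1$, and (3) reduces to $c_k\ge k$. Thus Algorithm 3 of [14] with the exponential kernel can have infeasible limit points for $c_k=k$, and also for $c_k=10^k$.

Corollary 1(c) provides a repair that leaves the multiplier update unchanged. Use Example 3, and require in addition to (3) that $c_k\ge\max\{k^2,c_{k-1}\}$. Then $\sum_{j<k}\log c_j\le\sqrt{c_k}\log c_k$, so all limit points of every bounded run are optimal.

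Under slower growth, convergence is possible only on special problems.

**Corollary 2** *Suppose that $\psi$ is exponential and $c_{k+1}/c_k\to1$, or that $\psi$ has power type and $c_{k+1}/c_k^{\theta_\infty}\to0$. If an admissible run converges to $x^*$, then $x^*$ remains a global solution after all constraints inactive at $x^*$ are deleted.*

*Proof* In the first case $S_k/c_k\to\infty$, and in the second $a_k/k\to-\infty$ in (6). In both cases $A_k(\varepsilon,M)\to0$ for all $\varepsilon,M>0$. Given $z$ satisfying the active constraints, apply Lemma 3 with $\varepsilon$ large and $M$ small. □

*Remark 2* To obtain global saddle points, [12] and [14, Theorem 16] use separation conditions. The one in [14] requires that deleting the constraints with zero multipliers leave the solution set unchanged. Corollary 2 shows that, under slow growth, a weak form of this requirement is already implied by the hypothesis of [14, Theorem 9].

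## 4 Existence of an optimal limit point

If $m=1$, every admissible run has an optimal limit point. Indeed, otherwise Lemma 1(a) gives $g_1(x^k)\ge2\varepsilon>0$ for large $k$. Then $\lambda_1^k$ is eventually increasing, contrary to Lemma 1(b). In this section we therefore take $m\ge2$.

### 4.1 Problems on which every iterate is infeasible

Fix $M\ge1$, $\lambda^1>0$ and $\{c_k\}$, and put $\bar\lambda=\max_i\lambda_i^1$. Call a finite sequence of positive vectors $\mu^1=\lambda^1,\mu^2,\dots$ *greedy* if each step selects an index $j$ of a smallest component of $\mu^k$ and satisfies

$$\mu_j^{k+1}\le\mu_j^k\,\psi'(3c_k),\qquad \mu_i^{k+1}\le\mu_i^k\,\psi'(-Mc_k)\quad(i\ne j).$$

Components that are not selected do not increase.

**Lemma 4** *Suppose that all components of all greedy sequences are at most $K$. Then there is a coercive polynomial $f$ on $\mathbb R^m$, depending only on $m,M,K$, with the following property. On the problem $\min\{f(x)\mid x_i\le0,\ 1\le i\le m\}$, every exact run from $\lambda^1$ is admissible and satisfies $\max_ix_i^k>1$ and $\max_i\lambda_i^k\le K$ for all $k$.*

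*Proof* Let $v_j$ have $j$th coordinate $2$ and all other coordinates $-M-1$. Put $U_j=\{x\mid\|x-v_j\|_\infty<1\}$ and

$$f(x)=\kappa\prod_{j=1}^m\|x-v_j\|_2^2 .$$

Choose $\kappa$ so large that $f(x)\ge3K(1+\|x\|_1)$ outside $\bigcup_jU_j$. The augmented Lagrangian is coercive, so exact runs exist.

Suppose that $\lambda^1,\dots,\lambda^k$ is greedy, and let $j$ be an index of a smallest component of $\lambda^k$. Extending the sequence with equalities shows that $\lambda_j^k\psi'(3c_k)\le K$. Hence

$$L(v_j,\lambda^k,c_k)\le\lambda_j^k\psi(2c_k)/c_k\le2K.$$

Outside $\bigcup_jU_j$, the inequality $\psi(s)\ge s$ gives $L(x,\lambda^k,c_k)\ge f(x)-K\|x\|_1\ge3K$. Therefore $x^k\in U_l$ for some $l$.

If $\lambda_l^k>\lambda_j^k$, interchange coordinates $l$ and $j$ of $x^k$. This preserves $f$ and lowers $L$ by

$$(\lambda_l^k-\lambda_j^k)\big(\psi(c_kx_l^k)-\psi(c_kx_j^k)\big)/c_k>0,$$

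which is impossible. Thus $\lambda_l^k$ is a smallest component. Since $1<x_l^k<3$ and $x_i^k<-M$ for $i\ne l$, the sequence $\lambda^1,\dots,\lambda^{k+1}$ is greedy. Induction completes the proof. □

### 4.2 The exponential kernel

**Theorem 2** *Let $\psi(s)=e^s-1$, $m\ge2$ and $c_k\to\infty$.*

(a) *If $\limsup c_k/S_k=\infty$, every bounded run has an optimal limit point.*

(b) *Otherwise, for each $\lambda^1>0$ there is a polynomial problem with constraints $x_i\le0$, $1\le i\le m$, on which every exact run is admissible and satisfies $\max_ix_i^k>1$ for all $k$.*

*Proof* (a) Take $\mathcal N$ along which $S_k/c_k\to0$. Lemma 2(a) gives $\sigma_k\to0$ along $\mathcal N$. For every $i$ and $\varepsilon>0$, with $M$ as in Lemma 1,

$$\lambda_i^ke^{\varepsilon c_k}\ge\lambda_i^1e^{\varepsilon c_k-MS_k}\to\infty\qquad(k\in\mathcal N).$$

By Lemma 1, all limit points of this subsequence are feasible and optimal.

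(b) Choose $\rho$ with $c_k\le\rho S_k$ for $k\ge2$, and $M$ with $(m-1)M\ge3+3m\rho$. Every greedy sequence satisfies

$$\prod_i\mu_i^k\le\bar\lambda^m e^{(3-(m-1)M)S_k}\le\bar\lambda^me^{-3mc_k}\qquad(k\ge2).$$

Its smallest component is thus at most $\bar\lambda e^{-3c_k}$. Hence, for $k\ge2$, the selected component is at most $\bar\lambda$ after the step. Lemma 4 applies with $K=\bar\lambda e^{3c_1}$. □

*Remark 3* The problem in (b) depends only on $m,\rho,c_1$ and $\bar\lambda$. A single problem therefore defeats all adaptive rules with $c_{k+1}\le\rho c_k$ and these starting values. This includes the usual rule that multiplies $c_k$ by a fixed factor when feasibility fails to improve.

### 4.3 Kernels of power type

Let $\theta_m$ be the unique positive solution of

$$\theta^{-1}+\theta^{-2}+\dots+\theta^{-(m-1)}=q/p.\tag{7}$$

The numbers $\theta_m$ increase to $\theta_\infty=1+p/q$.

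| Kernel | $\theta_2$ | $\theta_3$ | $\theta_4$ | $\theta_\infty$ |
|---|---|---|---|---|
| Quadratic-logarithmic | $1$ | $(1+\sqrt5)/2$ | $\approx1.839$ | $2$ |
| Quadratic-reciprocal | $2$ | $1+\sqrt3$ | $\approx2.920$ | $3$ |

The next lemma shows that, above the threshold, no pattern of violations can continue forever. Write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for their sum.

**Lemma 5** *Suppose that $\ell_k\to\infty$ and $\ell_{k+1}-\theta_m\ell_k\to+\infty$, and let $C\ge0$. There are no indices $i(k)$ and vectors $u^k\in\mathbb R^m_+$ such that, for all large $k$,*

$$u^{k+1}=u^k+(p\ell_k+C)\mathbf 1-(p+q)\ell_k\mathbf e_{i(k)}.\tag{8}$$

*Proof* Suppose they exist, and write $\theta=\theta_m$. Nonnegativity of $u^{k+1}_{i(k)}$ gives

$$u^k_{i(k)}\ge q\ell_k-C.\tag{9}$$

*Case 1.* $\theta\le1$. The sum of the components of $u^k$ changes by $((m-1)p-q)\ell_k+mC$ at step $k$. If $\theta<1$, then $(m-1)p<q$ and the sum tends to $-\infty$, which is impossible. If $\theta=1$, the sum is $O(k)$ while $\ell_k/k\to\infty$, contrary to (9).

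*Case 2.* $\theta>1$. Choose $k_0$ such that (8) holds and $\ell_{k+1}\ge\theta\ell_k>0$ for $k\ge k_0$. Define

$$d^{k_0}=\mathbf 1,\qquad d^{k+1}=\theta^{-1}(d^k+\mathbf e_{i(k)}),\qquad D_k=d^k_{i(k)}.$$

The vectors $d^k$ are positive and bounded. Put

$$z^k=\frac{u^k}{\ell_k}+(p+q)d^k-\frac p{\theta-1}\mathbf 1 .$$

Since $u^{k+1}\ge0$, we have $u^{k+1}/\ell_{k+1}\le u^{k+1}/(\theta\ell_k)$. Then (8) gives

$$z^{k+1}\le\theta^{-1}\big(z^k+(C/\ell_k)\mathbf 1\big).$$

As $1/\ell_k=O(\theta^{-k})$, every component of $z^k$ is at most $O(k\theta^{-k})$. Together with (9), this yields

$$D_k\le\bar D+O(k\theta^{-k}),\qquad \bar D=\frac{p/(\theta-1)-q}{p+q}=\frac1{\theta^m-1}.\tag{10}$$

The last equality follows from (7).

Now let $\Phi_k=\sum_i\log d_i^k$. Then

$$\Phi_{k+1}-\Phi_k=\log(1+1/D_k)-\log(1+1/\bar D).$$

By (10), the negative parts of these increments are summable. Since $\Phi_k$ is bounded above, it converges. The increments therefore tend to zero, and $D_k\to\bar D$.

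Fix an index $i$ that occurs infinitely often among the $i(k)$. If $k<k'$ are consecutive occurrences, then

$$\theta^{k'-k}=\frac{1+D_k}{D_{k'}}\to\frac{1+\bar D}{\bar D}=\theta^m .$$

Thus $i$ eventually occurs exactly every $m$ steps. At these occurrences, (7) and (8) give

$$u_i^{k+1}-u_i^{k+1-m}=mC-p\sum_{j=1}^{m-1}\big(\theta^{-j}\ell_k-\ell_{k-j}\big).$$

The terms of the sum are eventually nonnegative, and the first tends to $+\infty$. Hence $u_i^k$ eventually takes negative values, a contradiction. □

**Theorem 3** *Let $\psi$ have power type $(p,q)$, let $m\ge2$, and let $c_k\to\infty$.*

(a) *If $c_{k+1}/c_k^{\theta_m}\to\infty$, every admissible run on a problem with $m$ constraints has an optimal limit point.*

(b) *If $c_{k+1}/c_k^{\theta_m}$ is bounded, then for each $\lambda^1>0$ there is a polynomial problem with constraints $x_i\le0$, $1\le i\le m$, on which every exact run is admissible and satisfies $\max_ix_i^k>1$ for all $k$.*

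*Proof* (a) Suppose that no limit point is optimal. By Lemma 1(a), none is feasible. Hence there are $\varepsilon>0$ and indices $i(k)$ with $g_{i(k)}(x^k)\ge2\varepsilon$ for all large $k$. For suitable $C\ge0$ and $k_0$, and all $k\ge k_0$,

$$\lambda_{i(k)}^{k+1}\ge e^{-C}c_k^{q}\lambda_{i(k)}^k,\qquad \lambda_i^{k+1}\ge e^{-C}c_k^{-p}\lambda_i^k\quad(i\ne i(k)).$$

Define $\mu^k$ by these relations with equality, starting from $\mu^{k_0}=\lambda^{k_0}$. Then $\mu^k\le\lambda^k$.

By Lemma 1(b), the numbers $\mu_{i(k)}^{k+1}\le c_k^q\lambda_{i(k)}^k$ are bounded. The other components do not increase at step $k$. So all $\mu_i^k$ are at most some constant $K$. The numbers $u_i^k=\log(K/\mu_i^k)$ are nonnegative and satisfy (8), contrary to Lemma 5.

(b) The hypothesis gives $\theta_m^{-j}\ell_k\le\ell_{k-j}+C$ for $1\le j<m\le k$. By (7),

$$q\ell_k\le p\sum_{j=1}^{m-1}\ell_{k-j}+(m-1)pC .$$

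The bounds in Example 2 therefore allow us to choose $M$ so large that

$$\psi'(3c_k)\prod_{j=1}^{m-1}\psi'(-Mc_{k-j})\le1\qquad(k\ge m).\tag{11}$$

Put $K=\bar\lambda\prod_{j<m}\psi'(3c_j)$. This bounds the first $m$ vectors of any greedy sequence.

Suppose that $K$ bounds $\mu^1,\dots,\mu^k$, where $k\ge m$. Some index was not selected in any of the preceding $m-1$ steps, so

$$\min_i\mu_i^k\le K\prod_{j=1}^{m-1}\psi'(-Mc_{k-j}).$$

By (11), $K$ also bounds $\mu^{k+1}$. Lemma 4 now applies. □

The three regimes stated in Sect. 1 follow from Theorems 1 and 3, Corollary 1(b) and Lemma 2(b). The example of Theorem 1(b) becomes one with three constraints on adding two constraints with $g_i\equiv-1$.

## 5 Undecidability of convergence

When (G) fails, one may still hope for a test that tells whether a given run converges. We show that no such test exists for the exponential kernel with equality in (3). Here $b=1$. Simulating a machine by an iteration is a standard route to undecidability; see [1] for replicator dynamics in games. The construction below must also accommodate the growing parameter $c_k$.

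We use the following form of Minsky's two-counter machines [11]. The counters are $r=(r_1,r_2)\in\mathbb N^2$. Each nonhalting state $s$ tests a counter $\nu(s)$. It takes the edge $(s,0)$ if this counter is zero and the edge $(s,+)$ otherwise. Each edge $\gamma$ has a target state and adds a vector $\Delta(\gamma)\in\{-1,0,1\}^2$ to the counters, which remain nonnegative. There is a fixed machine for which halting from the initial state $s_0$ with input $r$ is undecidable.

**Lemma 6** *Given $a^0,\dots,a^J\in\mathbb Z^m$, there are polynomials $f,g_1,\dots,g_m\in\mathbb Q[x]$ such that $f\ge0$, the zeros of $f$ are $0,\dots,J$, and $g(j)=a^j$. Moreover, for all $\lambda>0$ and $c>0$, the function $L(\cdot,\lambda,c)$ attains its minimum, and does so only at zeros of $f$.*

*Proof* Let $f(x)=\prod_{j=0}^J(x-j)^2$. Let $h_i$ be the Hermite interpolant of degree at most $2J+1$ with $h_i(j)=a_i^j$ and $h_i'(j)=0$.

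On the set of points to which $j$ is a nearest zero of $f$, the quotient $(h_i(x)-h_i(j))/f(x)$ is bounded. Indeed, its singularity at $j$ is removable and it tends to zero at infinity. For a large integer $K$, the polynomials $g_i=h_i+Kf$ therefore satisfy $g_i(x)\ge g_i(j)$ on this set. Thus $L(x,\lambda,c)>L(j,\lambda,c)$ there unless $x=j$. □

**Theorem 4** *There is a problem (P) in one variable, with rational polynomial data and a unique, strictly feasible solution $x^*=0$, and there is a computable map $Y:\mathbb N^2\to\mathbb Z^m$, with the following property. Run Algorithm 1 exactly with*

$$\psi(s)=e^s-1,\qquad c_k=k\max\{1,\Lambda_k\},\qquad \lambda_i^1=e^{Y_i(r)}.$$

*If the machine above halts on $r$, then $x^k=x^*$ for all large $k$. Otherwise $\max_ig_i(x^k)\ge1$ for all $k$, and $\{x^k\}$ does not converge. In particular, convergence is undecidable.*

*Proof* **The problem.** Add an edge $\gamma_0$ with no source, target $s_0$ and $\Delta(\gamma_0)=0$. Form a graph whose nodes are the pairs $(\gamma,\tau)$, with $\gamma$ an edge and $\tau\in\{0,1,2\}$ a *phase*. Its arcs are $(\gamma,0)\to(\gamma,1)\to(\gamma,2)$, and $(\gamma,2)\to(\gamma',0)$ whenever $\gamma'$ leaves the target of $\gamma$.

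The constraints are indexed by *control coordinates* $[\tau]$ and $[\gamma,\tau]$, and by four *counter coordinates* $\langle\nu,\beta\rangle$, where $\nu\in\{1,2\}$ and $\beta\in\{0,+\}$. Define $w(\gamma,\tau)\in\mathbb Z^m$ as follows, reading phases modulo 3.

- The entries $[\tau]$, $[\gamma,\tau]$ and $[\gamma',\tau+1]$ for $\gamma'\ne\gamma$ equal $-5$. All other control entries are zero.
- For $\tau=0,1$ the counter entries are zero, except that entry $\langle\nu(s),\beta\rangle$ of $w((s,\beta),0)$ equals $2$.
- For $\tau=2$ the counter entries are determined by

$$\sum_{\tau=0}^2w(\gamma,\tau)=-5\cdot\mathbf 1+2\Delta_1(\gamma)\mathbf e_{\langle1,+\rangle}+2\Delta_2(\gamma)\mathbf e_{\langle2,+\rangle}.\tag{12}$$

Equation (12) also holds on the control coordinates, since each equals $-5$ in exactly one phase. Note that $w(\gamma,1)\le0$ and $w(\gamma,2)\le0$.

Define the *rows*

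$$a^*=-\mathbf 1,\qquad a(\pi,\pi')=w(\pi')-w(\pi)-4\cdot\mathbf 1\quad\text{for each arc }\pi\to\pi'.$$

They have the following property.

(∗) For every arc $\pi\to\pi'$ and every node $\bar\pi\ne\pi$, there is a control coordinate $i$ with $w_i(\bar\pi)=0$ and $a_i(\pi,\pi')=1$.

Indeed, if $\pi=(\gamma,\tau)$, take $i=[\gamma,\tau]$ when $\bar\pi$ has phase $\tau$, and $i=[\tau]$ otherwise.

Choose an integer $N$ with $e^N>m$. Apply Lemma 6 to the rows multiplied by $N$, with $g(0)=Na^*$. By (∗), every other zero of $f$ violates a constraint by at least $N$. Hence $X^*=\{0\}$.

**The selection rule.** Write $\lambda_i^k=e^{Ny_i^k}$. An exact step chooses a row $a$ minimizing $\sum_ie^{N(y_i^k+c_ka_i)}$, and this minimum is $\Lambda_{k+1}$. Since $a^*$ is available, $\Lambda_{k+1}\le\Lambda_k$. Thus $\Lambda_1\le1$ implies $c_k=k$ and $y^{k+1}=y^k+ka$ for all $k$.

Call $\max_i(y_i^k+ka_i)$ the *score* of $a$. For integer $y^k$, a row with strictly smallest score is the unique choice, because $e^N>m$. Adding a multiple of $\mathbf 1$ to $y^k$ does not affect the choice. We write $\equiv$ for equality up to such a multiple.

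Let $z(r)$ have entry $1$ at $\langle\nu,0\rangle$, entry $2r_\nu$ at $\langle\nu,+\rangle$, and zero control entries. Start from

$$y^1=w(\gamma_0,2)-z(r)-\mathbf 1,\qquad Y(r)=Ny^1 .$$

Then $y^1\le-\mathbf 1$, so $\Lambda_1<1$.

**The simulation.** We show inductively that, until the machine halts,

$$y^k\equiv kw(\bar\pi)-z,\tag{13}$$

where $\bar\pi=(\gamma,\tau)$ records the edge most recently taken. For $\tau=2$ we have $z=z(r)$, with $r$ the counters after that edge. For $\tau=0,1$ we have $k\ge2$ and $z=z(r)+\sum_{j\le\tau}w(\gamma,j)$, with $r$ the counters before it.

In all cases $z\ge-5\cdot\mathbf 1$, and the control entries of $z$ are nonpositive. Compute scores using the right side of (13). The row $a^*$ has score at least $-k$, since some control entry of $w(\bar\pi)$ is zero. By (∗), an arc not leaving $\bar\pi$ has score at least $k$. An arc $\bar\pi\to\pi'$ has score

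$$\max_i\big(kw_i(\pi')-z_i\big)-4k.$$

If $\tau=0$ or $1$, exactly one arc leaves $\bar\pi$. Its score is at most $5-4k<-k$, so it is chosen.

If $\tau=2$ and the target $s$ of $\gamma$ is nonhalting, the arcs for $(s,0)$ and $(s,+)$ have scores

$$(2k-1)-4k\qquad\text{and}\qquad\max\{2k-2r_{\nu(s)},0\}-4k.$$

Both are below $-k$. The first is strictly smaller if $r_{\nu(s)}=0$, and the second is strictly smaller otherwise. So the algorithm takes the same edge as the machine.

After the arc $\bar\pi\to\pi'$ is chosen,

$$y^{k+1}\equiv kw(\pi')-z=(k+1)w(\pi')-\big(z+w(\pi')\big).$$

By (12), the three steps of an edge $\gamma$ replace $z(r)$ by $z(r+\Delta(\gamma))$, up to a multiple of $\mathbf 1$. This proves (13).

**The two outcomes.** If the machine never halts, $a^*$ is never chosen, and every iterate violates a constraint by at least $N\ge1$. No limit point is then feasible. The run is admissible, and a convergent admissible run has a feasible limit: otherwise some multiplier would be eventually increasing, contrary to Lemma 1(b). Hence $\{x^k\}$ does not converge.

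If the machine halts, we reach a step $k_0$ at which no arc leaves $\bar\pi$. The vector $k_0w(\bar\pi)-z(r)$ is nonpositive, and it vanishes at each control coordinate where $w(\bar\pi)$ does. With this vector, for any $k\ge k_0$, the row $a^*$ has score $-k$, while every other row has score at least $k$ by (∗). Choosing $a^*$ changes $y^k$ only by a multiple of $\mathbf 1$. Hence $x^k=0$ for all $k\ge k_0$. □

*Remark 4* In Theorem 4, $x^*$ is also an unconstrained minimizer of $f$. So $(x^*,0)$ is a global saddle point of the ordinary Lagrangian and of (1) for every $c>0$. Undecidability thus occurs with zero duality gap, a unique solution and bounded multipliers.

## 6 Conclusions

For augmented Lagrangians of the form (1) and admissible runs, condition (G) is exactly what is needed to remove the convergence hypothesis from [14, Theorem 9]. Exponential and power-type kernels need faster than geometric growth of the penalty parameter, whereas the exponential-reciprocal kernel needs only mild polynomial growth. For power-type kernels, the growth that guarantees one optimal limit point depends on the number of constraints through (7).

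All these results assume that the subproblems are solved to global optimality, up to vanishing errors. We have not treated V-type terms that are nonlinear in the multiplier. We have also not found a criterion for one optimal limit point that covers every kernel.

## References

1. Andrade, G.P., Frongillo, R., Piliouras, G.: No-regret learning in games is Turing complete. In: Proceedings of the 24th ACM Conference on Economics and Computation (2023)
2. Ben-Tal, A., Zibulevsky, M.: Penalty/barrier multiplier methods for convex programming problems. SIAM J. Optim. **7**, 347–366 (1997)
3. Birgin, E.G., Castillo, R.A., Martínez, J.M.: Numerical comparison of augmented Lagrangian algorithms for nonconvex problems. Comput. Optim. Appl. **31**, 31–55 (2005)
4. Birgin, E.G., Haeser, G., Maculan, N., Mallma Ramirez, L.: On the global convergence of a general class of augmented Lagrangian methods. Preprint, Optimization Online (2024)
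5. Dolgopolik, M.V.: Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974 (2024)
6. Echebest, N., Sánchez, M.D., Schuverdt, M.L.: Convergence results of an augmented Lagrangian method using the exponential penalty function. J. Optim. Theory Appl. **168**, 92–108 (2016)
7. Gonçalves, M.L.N., Melo, J.G., Prudente, L.F.: Augmented Lagrangian methods for nonlinear programming with possible infeasibility. J. Glob. Optim. **63**, 297–318 (2015)
8. Kanzow, C., Steck, D.: An example comparing the standard and safeguarded augmented Lagrangian methods. Oper. Res. Lett. **45**, 598–603 (2017)
9. Kort, B.W., Bertsekas, D.P.: A new penalty function method for constrained minimization. In: Proceedings of the IEEE Conference on Decision and Control, New Orleans, pp. 162–166 (1972)
10. Luo, H.Z., Sun, X.L., Li, D.: On the convergence of augmented Lagrangian methods for constrained global optimization. SIAM J. Optim. **18**, 1209–1230 (2007)
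11. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
12. Sun, X.L., Li, D., McKinnon, K.I.M.: On saddle points of augmented Lagrangians for constrained nonconvex optimization. SIAM J. Optim. **15**, 1128–1146 (2005)
13. Tseng, P., Bertsekas, D.P.: On the convergence of the exponential multiplier method for convex programming. Math. Program. **60**, 1–19 (1993)
14. Wang, C.-Y., Li, D.: Unified theory of augmented Lagrangian methods for constrained global optimization. J. Glob. Optim. **44**, 433–458 (2009)
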